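# A Trap at Infinity in a Benign Landscape: Limits of Extended Convex Lifting for State Feedback $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time state feedback $\mathcal H_\infty$ control with positive definite weights admits an Extended Convex Lifting (ECL), and all its Clarke stationary points are globally optimal. We show that this guarantee cannot be upgraded to global convergence of standard local search. We construct open sets of plants with two states and two inputs on which the optimum is attained, yet the subgradient flow escapes to infinite gain at a cost exceeding the optimum by any prescribed factor. The subgradient method and Goldstein's method, with bounded non-summable stepsizes, do the same. For a Gaussian initial gain of large variance, conditioned on being stabilizing, the plants can be chosen to make the failure probability arbitrarily close to one. On these plants, every sufficiently loose bound or sufficiently weak quadratic penalty on the Frobenius norm of the gain creates a spurious local minimum. The dimensions are the smallest possible: if the input matrix has rank one, the cost along every subgradient flow converges to the optimal value.

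## 1 Introduction

Many control problems are nonconvex in the feedback gain but become convex after a Lyapunov variable is added and the coordinates are changed. Zheng, Pai and Tang [1] formalized this as Extended Convex Lifting and proved that it makes every non-degenerate stationary point globally optimal. One motivation is model-free control, where one hopes to search locally over gains while knowing only that a lifting exists.

This paper tests that hope on state feedback $\mathcal H_\infty$ control. The guarantee of [1] is at its strongest there, because no stabilizing gain is degenerate.

### 1.1 Non-coercivity in Robust Control

A *plant* is a tuple $\mathcal P=(A,B,W,Q,R)$. It describes the system $\dot x=Ax+Bu+W^{1/2}w$, with $n$ states and $m$ inputs, and the performance weights $Q,R$. We use the assumptions of [1, Section 4.2.2] throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, and $W,Q,R\succ0$.

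Let $\mathcal K$ be the set of gains $K$ for which $A+BK$ is Hurwitz, and define

$$
J(K)=\left\|\begin{bmatrix}Q^{1/2}\\ R^{1/2}K\end{bmatrix}(sI-A-BK)^{-1}W^{1/2}\right\|_{\mathcal H_\infty},\qquad J^\star=\inf_{K\in\mathcal K}J(K).
$$

Every Clarke stationary point of $J$ is a global minimizer [1, Corollary 4.1]. However, $J$ need not be coercive [1, Fact 4.1], so a descent trajectory may have no accumulation point. We ask whether its cost must still tend to $J^\star$.

### 1.2 Our Results and Techniques

Theorem 3.1 gives a negative answer for $n=m=2$. It constructs an open set of gains that traps every method whose steps are bounded and achieve a prescribed fraction of the steepest decrease. Theorem 4.1 gives a positive answer for the subgradient flow whenever $\operatorname{rank}B=1$.

The construction rests on the shape of $J$ at high gain. Within a cone of directions, the cost is close to $\gamma_\infty+f/\|K\|$, where $\gamma_\infty$ is a constant and $f$ depends only on the direction. Outside this cone, a resonance raises the cost and acts as a wall. Descent pushes the direction against a part of the wall where $f>0$, and the gain then slides outward forever.

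### 1.3 Related Work

**Convergence of policy search.** Gradient methods converge globally for continuous-time LQR [3]. For *discrete-time* state feedback $\mathcal H_\infty$ control, Guo and Hu [4] proved coercivity and global convergence of Goldstein's method. Watanabe, Liao and Zheng [5] established a weak Polyak–Łojasiewicz inequality and analyzed the subgradient method. Wang and Tang [6] bounded the number of function evaluations needed to reach a given optimality gap, assuming compact lifted sublevel sets. In continuous time, Soleymani and Jaillet [7] bounded the gap by the stationarity residual on compact slices of the output feedback lifting. Our example shows that the global convergence theorem of [4] fails in continuous time, and that a convex lifting does not replace compactness.

**Failures of local search.** Divergence is known for a single-loop method for discrete-time $\mathcal H_\infty$ control [8], and LQR gradient flows can hit the stability boundary under degenerate excitation [9]. Here the excitation has full rank, the gradients are exact, and the true cost decreases monotonically.

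Our trap also differs from the spurious local minima at infinity of Josz and Li [10]. From every stabilizing gain, the lifting supplies a path on which $J$ tends to $J^\star$ without exceeding its initial value. In lifted coordinates, our example is closer to Muramatsu's failure of affine scaling for semidefinite programs [11].

The rescaling in our proof is the classical one for high-gain feedback [12]. Tracking the excess cost times a power of the radius is a device from the study of analytic gradient flows [13].

### 1.4 Paper Outline

Section 2 introduces the examples and the facts needed from [1]. Section 3 constructs the trap. Section 4 proves the positive results, and Section 5 concludes.

**Notations.** The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The spectral norm is $\|\cdot\|_2$, and $\partial J$ is the Clarke subdifferential.

## 2 Motivating Examples

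### 2.1 Two Examples

**Example 2.1 (Harmless non-coercivity).** The scalar instance in [1, Example 2.3] has $J(k)=\sqrt{0.1+k^2}/(1-k)$ for $k<1$. As $k\to-\infty$, the cost tends to $1>J^\star$ and $J'(k)\sim-k^{-2}$. Thus there are nearly stationary gains that are far from optimal. The negative gradient at these gains points back toward the minimizer.

**Example 2.2 (One strong actuator).** For $b\ge10$ and $q>0$, let $\mathcal P_0$ be the plant

$$
A=\begin{bmatrix}1&-b^{-2}\\ 3b^2&-2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&b\end{bmatrix},\qquad W=R=I,\qquad Q=q^2I. \tag{1}
$$

The characteristic polynomial of $A$ is $s^2+s+1$. Hence $0\in\mathcal K$, and $J(0)$ is proportional to $q$. We will show that, for large $b$, descent from most large stabilizing gains ends at cost $1$, however small $q$ is.

### 2.2 Facts from the Lifting

The function $J$ is locally Lipschitz and subdifferentially regular [1, 2]. In particular, its directional derivative is $J'(K;V)=\max_{g\in\partial J(K)}\langle g,V\rangle$. After a Schur complement, the lifting in [1, Proposition 4.2] reads as follows.

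**Fact 2.1.** *Let $\gamma>0$. We have $K\in\mathcal K$ and $J(K)\le\gamma$ if and only if some $P\succ0$ satisfies*

$$
(A+BK)^{\mathsf T}P+P(A+BK)+\gamma^{-1}(Q+K^{\mathsf T}RK+PWP)\preceq0. \tag{2}
$$

*With $X=P^{-1}$ and $Y=KX$, this is equivalent to*

$$
AX+BY+(AX+BY)^{\mathsf T}+\gamma^{-1}(W+XQX+Y^{\mathsf T}RY)\preceq0. \tag{3}
$$

*The set $\mathcal F$ of solutions $(\gamma,Y,X)$ of (3) with $\gamma>0$ and $X\succ0$ is convex.*

**Lemma 2.1.** *Every solution $P\succ0$ of (2) satisfies $\|P\|_2\le2\gamma\|A+BK\|_2/\lambda_{\min}(W)$. The set $\{K\in\mathcal K:J(K)\le\gamma\}$ is closed in $\mathbb R^{m\times n}$, and it is compact if $\gamma^2BR^{-1}B^{\mathsf T}\prec W$.*

*Proof.* Testing (2) on a top eigenvector of $P$ gives the bound.

If $K_i\to K$ and $J(K_i)\le\gamma$, the certificates $P_i$ are therefore bounded. A limit point $P\succeq0$ satisfies (2). Since $Q\succ0$, testing on eigenvectors of $A+BK$ shows that $K\in\mathcal K$. Continuity gives $J(K)\le\gamma$.

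Completing the square in $K$ in (2) yields
$$A^{\mathsf T}P+PA+\gamma^{-1}P(W-\gamma^2BR^{-1}B^{\mathsf T})P\preceq0.$$
Under the last hypothesis, the eigenvector test bounds $P$ independently of $K$. Then (2) bounds $K$, since $R\succ0$. ∎

## 3 A Trap at Infinity

### 3.1 Local Search Can Fail

For $\delta>0$, Goldstein's subdifferential [14] and the associated slope are

$$
\partial_\delta J(K)=\operatorname{conv}\bigcup_{K'\in\mathcal K,\ \|K'-K\|\le\delta}\partial J(K'),\qquad \operatorname{sl}_\delta(K)=\operatorname{dist}(0,\partial_\delta J(K)).
$$

Given $D>0$, consider any stepsizes $\eta_t\in(0,D]$ with $\sum_t\eta_t=\infty$. We call the following the *three basic methods*:

- the subgradient flow, $\dot K\in-\partial J(K)$ almost everywhere, with $K$ absolutely continuous;
- the subgradient method, $K_{t+1}=K_t-\eta_tg_t$ with $g_t\in\partial J(K_t)$;
- Goldstein's method, $K_{t+1}=K_t-\eta_tg_t/\|g_t\|$, where $g_t$ has least norm in $\partial_{\eta_t}J(K_t)$.

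The trap also holds a much larger class of sequences.

**Definition 3.1.** A sequence in $\mathcal K$ is a *$(\kappa,D)$-descent sequence* if its step lengths $\Delta_t=\|K_{t+1}-K_t\|$ satisfy

$$
\Delta_t\le D,\qquad J(K_{t+1})\le J(K_t)-\kappa\,\operatorname{sl}_D(K_t)\,\Delta_t. \tag{4}
$$

The definition places no restriction on how the steps are computed.

**Theorem 3.1.** *Let $\kappa\in(0,\frac12]$ and $\varepsilon\in(0,1)$. There is a nonempty open set $\mathcal N$ of plants with $n=m=2$ and $B$ invertible, satisfying Assumption 1, with the following properties. For every plant in $\mathcal N$ and every $D>0$, writing $\gamma_\infty=\|R^{1/2}B^{-1}W^{1/2}\|_2$:*

1. *The infimum $J^\star$ is attained, $0\in\mathcal K$, and $J^\star\le J(0)<\varepsilon\gamma_\infty$.*

2. *There is a nonempty open set $\mathcal T\subset\mathcal K$ on which $J$ is continuously differentiable and $J>\gamma_\infty$. No $(\kappa,D)$-descent sequence starting in $\mathcal T$ leaves it. The three basic methods, started in $\mathcal T$, remain there and satisfy*
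$$
\|K_t\|\to\infty,\qquad\nabla J(K_t)\to0,\qquad J(K_t)\to\gamma_\infty. \tag{5}
$$

3. *Let $K_0$ have independent $N(0,\rho^2)$ entries, conditioned on $K_0\in\mathcal K$. For all sufficiently large $\rho$, each of the three basic methods satisfies (5) with probability at least $1-\varepsilon$.*

4. *For all sufficiently large $\rho$, the restriction of $J$ to $\{\|K\|\le\rho\}$ has a local minimizer with $J>\gamma_\infty$. For all sufficiently small $\lambda>0$, so does $J+\lambda\|K\|^2$, and this penalized cost admits no ECL.*

By part 1, the local minimizers in part 4 are worse than $K=0$ by a factor exceeding $1/\varepsilon$.

**Remark 3.1 (Methods covered).** The proof verifies (4) inside $\mathcal T$ for exact minimization over balls of radius at most $D$. It also does so for the steps $-\eta_tH_t\nabla J(K_t)$, where the $H_t$ are arbitrary self-adjoint operators with $2\kappa I\preceq H_t\preceq I$.

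**Remark 3.2 (Scope).** The set $\mathcal N$ is a neighborhood of (1) with $b$ large and $q$ small, so these plants are poorly conditioned. We have not optimized the constants. The theorem makes no claim about unbounded steps, or about methods such as natural gradient whose preconditioners can become arbitrarily ill-conditioned.

### 3.2 Proof of Theorem 3.1

The proof has six steps. Steps 1 and 2 derive and analyze a limit problem for the direction of the gain. Step 3 transfers the estimates to finite gains and nearby plants. Steps 4–6 prove the four assertions.

Set $c=\kappa/4$. We take $b$ large, as required in Steps 2 and 5; these requirements depend only on $\kappa$ and $\varepsilon$. We then fix $q$ so that $\mathcal P_0$ has $J(0)<\min\{\varepsilon,1/b\}$. The neighborhood $\mathcal N$ of $\mathcal P_0$ is shrunk finitely many times, independently of $D$.

#### Step 1: The cost at high gain

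Write $K=-M/\sigma$ with $\sigma>0$. The closed-loop response at frequency $\omega/\sigma$ is

$$
T(M,\sigma,\omega)=\begin{bmatrix}\sigma Q^{1/2}\\-R^{1/2}M\end{bmatrix}(j\omega I+BM-\sigma A)^{-1}W^{1/2}.
$$

If $-BM$ is Hurwitz, this expression makes sense for all $\sigma$ near zero. Let $s_1\ge s_2$ be its singular values, and set $G(M,\sigma;\mathcal P)=\sup_\omega s_1-\gamma_\infty$. For any fixed $\sigma>0$,

$$
J(K)=\gamma_\infty+G(-\sigma K,\sigma),\qquad\nabla J(K)=-\sigma\nabla_MG(-\sigma K,\sigma), \tag{6}
$$

where the second identity holds wherever $G$ is differentiable.

We use the coordinates and functions

$$
M=\begin{bmatrix}p&-y\\x&z\end{bmatrix},\qquad d=\det M=pz+xy,
$$

$$
f(M)=\frac{z+x/b^2}{d},\qquad h(M)=x^2+y^2+2bxy-(b^2-1)z^2.
$$

For $\mathcal P_0$, we have $\gamma_\infty=1$ and $f=e_1^{\mathsf T}AM^{-1}e_1$. Moreover, $-BM$ is Hurwitz exactly on $\mathcal M=\{d>0,\ p+bz>0\}$.

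**Lemma 3.1.** *Let $\bar M\in\mathcal M$.*

1. *For $(M,\sigma,\omega;\mathcal P)$ near $(\bar M,0,0;\mathcal P_0)$ and $\nu=\omega^2$,*
$$
s_1-\gamma_\infty=\ell(M,\sigma,\nu;\mathcal P):=\sigma\,\alpha(M,\sigma;\mathcal P)+\nu\,\beta(M,\sigma,\nu;\mathcal P),
$$
*with $\alpha,\beta$ analytic. At $\sigma=0$ and $\mathcal P=\mathcal P_0$, we have $\alpha=f$ and $\beta=(h-\nu)\chi$, where $\chi$ is positive and analytic.*

2. *If $h(\bar M)>0$, then $s_1>1$ at $(\bar M,0,\omega;\mathcal P_0)$ for some $\omega$.*

3. *If $h(\bar M)\le0$, then near $(\bar M,0;\mathcal P_0)$ the supremum defining $G$ is attained at a unique $\nu=\hat\nu(M,\sigma;\mathcal P)\ge0$. The function $\hat\nu$ is Lipschitz and vanishes at $(\bar M,0;\mathcal P_0)$. It vanishes identically if $h(\bar M)<0$. The gradient $\nabla_MG$ exists and is Lipschitz, and for $\sigma>0$,*
$$
\sigma^{-1}\nabla_MG=\nabla_M\alpha+(\hat\nu/\sigma)\,\nabla_M\beta\big|_{\nu=\hat\nu}. \tag{7}
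$$

*Proof.* At $\sigma=\omega=0$, the singular values are those of $R^{1/2}B^{-1}W^{1/2}$, for every $M$ and every plant. For $\mathcal P_0$ they are $1$ and $1/b$. Thus $s_1$ is simple and analytic nearby. It is even in $\omega$, hence analytic in $\nu$, and it equals $\gamma_\infty$ when $\sigma=\nu=0$. This gives the form of $\ell$.

Now take $\mathcal P=\mathcal P_0$. At $\omega=0$, the lower block of $T$ is
$$-B^{-1}-\sigma B^{-1}AM^{-1}B^{-1}+O(\sigma^2),$$
and the upper block contributes $O(\sigma^2)$ to $T^{\mathsf H}T$. Hence $\alpha=e_1^{\mathsf T}AM^{-1}e_1=f$ at $\sigma=0$.

At $\sigma=0$, put $N=j\omega I+BM$. Direct multiplication gives

$$
N^{\mathsf H}(I-T^{\mathsf H}T)N=\nu I+(b^2-1)\begin{bmatrix}x^2&xz\\xz&z^2\end{bmatrix}+j\omega(bx+y)\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

For $\nu>0$ this matrix has positive trace. Its determinant is

$$
|\det N|^2(1-s_1^2)(1-s_2^2)=\nu(\nu-h).
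$$

So $s_1<1$ for $\nu>\max\{0,h\}$, and $s_1>1$ for $0<\nu<h$. This proves part 2. It also completes part 1, with $\chi^{-1}=(1+s_1)(1-s_2^2)|\det N|^2$.

Suppose $h(\bar M)\le0$. Then $\omega=0$ is the only maximizer at the base point. Since $T\to0$ as $|\omega|\to\infty$, locally uniformly in the parameters, all maximizers for nearby parameters are close to zero.

If $h(\bar M)<0$, then $\partial_\nu\ell<0$ nearby, so $\hat\nu=0$. If $h(\bar M)=0$, then $\partial_\nu^2\ell=-2\chi<0$ at the base point. In that case $\ell$ is uniformly strongly concave on a short interval $[0,\nu_0]$, so its maximizer is unique and Lipschitz in the parameters. In both cases Danskin's theorem gives $\nabla_MG=\nabla_M\ell|_{\nu=\hat\nu}$, which proves part 3. ∎

#### Step 2: A steep well in the limit problem

Define

$$
\Sigma=\{M:\ \|M\|=1,\ z>0,\ xy>0,\ d>0,\ h\le0,\ f\le c\}.
$$

**Lemma 3.2.** *For all sufficiently large $b$:*

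1. *The set $\Sigma$ is a compact subset of $\mathcal M$ on which $f>0$. It contains a point $M^\circ$ with $h<0$ and $f<c$.*
2. *If $M\in\Sigma$, $f(M)\ge c/2$, $\mu\ge0$ and $\mu h(M)=0$, then $\|\nabla f(M)+\mu\nabla h(M)\|\ge1$.*

*Proof.* Let $M\in\Sigma$. From $h\le0$ and $xy>0$ we get $|x|\le bz$ and $xy\le bz^2/2$. The numerator $\tilde z=z+x/b^2$ of $f$ therefore satisfies $|\tilde z-z|\le z/10$. Hence $f>0$, and $f\le c\le1/8$ implies $z\le d/3$. Since $|p|\le1$,

$$
|pz|\le d/3,\qquad 2z\le 2d/3\le xy\le4d/3. \tag{8}
$$

Combining $2z\le xy$ with $xy\le bz^2/2$ gives $z\ge4/b$. So $z$, $xy$ and $d$ are bounded away from zero, and $p+bz\ge3$. This proves compactness and $\Sigma\subset\mathcal M$.

For $M^\circ$, take the unit matrix with $p=0$, $z=c/4$ and $x=y>0$. As $b\to\infty$, we have $h(M^\circ)\to-\infty$ and $f(M^\circ)\to c/(2-c^2/8)<c$.

For part 2, first let $\mu=0$. Since $\|M\|_2\le1$ and $\|A^{\mathsf T}e_1\|\ge1$,
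$$\|\nabla f\|=\|M^{-\mathsf T}A^{\mathsf T}e_1\|\,\|M^{-1}e_1\|\ge1.$$

Otherwise $h(M)=0$. Then $(b^2-1)z^2\le1+b$, so $z\le(b-1)^{-1/2}$. From $f\ge c/2$ and (8) we get $xy\le3z/c$.

Let $u$ be whichever of $x,y$ has the smaller modulus. Let $V$ be the direction that changes $u$ at rate $u$, changes $z$ at rate $z/2$, and fixes the other two coordinates. Then

$$
\|V\|^2=u^2+z^2/4\le4z/c,\qquad\langle\nabla h,V\rangle=2u^2-x^2-y^2\le0.
$$

Along $V$, the derivative of $\log d$ is $1-pz/(2d)\ge5/6$. The derivative of $\log\tilde z$ is at most $(z/2+z/10)/(9z/10)=2/3$. Thus
$$\langle\nabla f+\mu\nabla h,V\rangle\le-f/6\le-c/12.$$
For large $b$ we have $\|V\|\le c/12$, uniformly in $M$, and the claim follows. ∎

#### Step 3: Estimates at finite gain

Fix a compact neighborhood $\Theta$ of $\Sigma$ in the unit sphere on which $z$, $xy$, $d$, $p+bz$ and $f$ are positive. Let $c_0=\frac12\min_\Theta f$. Define the direction and the scaled excess cost of a gain by

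$$
M_K=-K/\|K\|,\qquad E(K)=\|K\|\,(J(K)-\gamma_\infty).
$$

**Lemma 3.3.** *There are $L>0$, $r_0\ge1$ and a neighborhood $\mathcal N$ of $\mathcal P_0$ such that the following hold whenever $\mathcal P\in\mathcal N$, $r=\|K\|\ge r_0$ and $M_K\in\Theta$.*

- *(a) We have $K\in\mathcal K$ and $E(K)\ge c_0$. Also, $E(-rM^\circ)<c$.*
- *(b) If $E(K)\le c$, every gain in the ball of radius $r^{1/3}$ about $K$ is stabilizing and has direction in $\operatorname{int}\Theta$. On this ball, $\nabla J$ exists, is $L/r^2$-Lipschitz, and has norm at most $L/r$.*
- *(c) If $E(K)\le c$, then $\operatorname{sl}_{r^{1/3}}(K)\ge c_0/r^2$. If $c/2\le E(K)\le c$, then $\operatorname{sl}_{r^{1/3}}(K)\ge1/(2r^2)$.*

*Proof.* Cover $\Sigma$ by finitely many neighborhoods from Lemma 3.1(3). Let $L$ bound the norm and the Lipschitz constant of $\nabla_MG$ on them.

If the lemma failed, there would be counterexamples $(\mathcal P_i,K_i)$ with $\mathcal P_i\to\mathcal P_0$, $\sigma_i=1/\|K_i\|\to0$ and $M_i=M_{K_i}\to M\in\Theta$. We rule this out for each assertion.

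*(a)* Since $M\in\mathcal M$, the gains $K_i$ are eventually stabilizing. Evaluating the response at $\omega=0$ gives

$$
E(K_i)\ge\alpha(M_i,\sigma_i;\mathcal P_i)\to f(M)\ge2c_0. \tag{9}
$$

When $h(M)<0$, the first inequality is eventually an equality. Applying this to $M^\circ$ completes (a).

*(b)* Suppose $E(K_i)\le c$. Then $f(M)\le c$ by (9). Also $h(M)\le0$, since otherwise Lemma 3.1(2) would force $E(K_i)\to\infty$. Hence $M\in\Sigma$. The map $K'\mapsto-\sigma_iK'$ sends the ball in (b) to the ball of radius $\sigma_i^{2/3}$ about $M_i$. Thus (b) follows from (6) and Lemma 3.1(3).

*(c)* A failure of (c) provides $g_i\in\partial_{\|K_i\|^{1/3}}J(K_i)$ violating one of the two bounds. In particular, $\sigma_i^{-2}g_i$ is bounded. Each $g_i$ is a convex combination of gradients. Let $\mu_i\ge0$ be the same combination of the corresponding values $\hat\nu/\sigma_i$.

If $h(M)<0$, then eventually $\mu_i=0$. In this case $-\sigma_i^{-2}g_i\to\nabla f(M)$ and $E(K_i)\to f(M)$.

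If $h(M)=0$, then (6) and (7) give

$$
-\sigma_i^{-2}g_i=\nabla f(M)+o(1)+\mu_i\big(\chi\nabla h(M)+o(1)\big).
$$

Here $\nabla h(M)\ne0$ because $z>0$, so $\mu_i$ is bounded. Some point within $\sigma_i^{2/3}$ of $M_i$ therefore has $\hat\nu=O(\sigma_i)$. Since $\hat\nu$ is Lipschitz, its value $\hat\nu_i$ at $M_i$ is $O(\sigma_i^{2/3})$. Either $\hat\nu_i=0$, or $\partial_\nu\ell$ vanishes there. In both cases,
$$\ell|_{\nu=\hat\nu_i}-\ell|_{\nu=0}=O(\hat\nu_i^2)=o(\sigma_i),$$
so again $E(K_i)\to f(M)$.

In either case, a subsequence of $-\sigma_i^{-2}g_i$ converges to $v=\nabla f(M)+\mu\nabla h(M)$, with $\mu\ge0$ and $\mu h(M)=0$. The functions $f$ and $h$ are homogeneous of degrees $-1$ and $2$. Hence $\langle v,M\rangle=-f(M)$ and $\|v\|\ge2c_0$. If $E(K_i)\ge c/2$, then $f(M)\ge c/2$, and Lemma 3.2 gives $\|v\|\ge1$. This contradicts the choice of $g_i$. ∎

#### Step 4: The trap

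Given $D$, choose $\tau>0$ so small that
$$c_0/\tau\ge\max\{r_0+D,\ D^3,\ L,\ \sqrt{LD/\kappa}\},$$
and set

$$
\mathcal T=\{K:\ \|K\|>r_0,\ M_K\in\operatorname{int}\Theta,\ E(K)<c,\ J(K)<\gamma_\infty+\tau\}.
$$

This set is open and contains $-rM^\circ$ for all large $r$. By Lemma 3.3(a), each $K\in\mathcal T$ satisfies

$$
\frac{c_0}{\|K\|}\le J(K)-\gamma_\infty<\frac c{\|K\|},\qquad\|K\|>\frac{c_0}\tau. \tag{10}
$$

*Descent sequences stay in $\mathcal T$.* Let $K\in\mathcal T$ and $r=\|K\|$. Let $K^+$ be reached by a step of length $\Delta$ satisfying (4). Since $\Delta\le D\le r^{1/3}$, all conditions for $K^+\in\mathcal T$ except $E(K^+)<c$ follow from Lemma 3.3(b), (4) and the choice of $\tau$.

If $E(K)<c/2$, then $E(K^+)\le(1+\Delta/r)E(K)<c$. Otherwise Lemma 3.3(c) gives $\operatorname{sl}_D(K)\ge1/(2r^2)$. Since $\kappa/2\ge c$,

$$
E(K^+)<(r+\Delta)\Big(\frac cr-\frac{c\Delta}{r^2}\Big)\le c.
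$$

*The flow stays in $\mathcal T$.* By Lemma 3.3(b), (10) and monotonicity of $J$, a first exit could occur only where $E=c$. There $\|\nabla J\|\ge1/(2r^2)>c/r^2$, and so
$$\dot E\le\|\nabla J\|\big(c/r-r\|\nabla J\|\big)<0.$$
No exit is possible. The gradient is bounded on $\mathcal T$, so the flow exists for all time.

*The discrete methods satisfy (4) in $\mathcal T$.* The least-norm element $g$ of $\partial_\eta J(K)$ satisfies $\langle g',g\rangle\ge\|g\|^2$ for all $g'$ in that set. By the mean value theorem, Goldstein's step lowers $J$ by at least $\eta\|g\|\ge\eta\operatorname{sl}_D(K)$. Exact minimization over the same ball does at least as well.

Now consider a step $-\eta Hg$ with $g=\nabla J(K)$, $\eta\le D$ and $2\kappa I\preceq H\preceq I$. The case $H=I$ is the subgradient method. We have $\Delta\le D\|g\|\le D$, and Lemma 3.3(b) gives

$$
J(K^+)-J(K)\le-2\kappa\|g\|\Delta+\frac{L\Delta^2}{2r^2}\le-\kappa\|g\|\Delta\le-\kappa\operatorname{sl}_D(K)\Delta.
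$$

*The limit.* Suppose the cost along a basic method decreased to a limit above $\gamma_\infty$. Then (10) would bound $\|K_t\|$, and Lemma 3.3(c) would bound the slope away from zero. The total time, or the sum of the stepsizes, is infinite, so the total decrease would be infinite. This is impossible, and hence $J(K_t)\to\gamma_\infty$. The rest of (5) follows from (10) and Lemma 3.3(b). This proves part 2.

#### Step 5: Most large gains fall into the trap

As $b\to\infty$, $f$ converges in $C^1$ to $f_0=z/d$ on compact subsets of $\mathcal M_\infty=\{z>0,\ d>0\}$. The descent orbits of $f_0$ are the ascent orbits of $1/f_0=p+xy/z$:

$$
\dot p=1,\qquad\dot x=y/z,\qquad\dot y=x/z,\qquad\dot z=-xy/z^2. \tag{11}
$$

We claim that every orbit starting in $\mathcal M_\infty$ with $x+y\ne0$ reaches the open set
$$\mathcal O=\{M\in\mathcal M_\infty:\ xy>0,\ \|M\|f_0(M)<c\}.$$

The quantities $x^2+z^2$ and $y^2+z^2$ are conserved, so $x,y,z$ stay bounded. Also, $d/z$ increases, so $d$ stays positive while $z$ does. Next, $\frac{\mathrm d}{\mathrm dt}(x\pm y)=\pm(x\pm y)/z$. Thus $|x+y|$ grows at least exponentially, and $xy$ is strictly increasing.

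The solution can therefore exist in $\{z>0\}$ only for a finite time, at the end of which $z\to0$. Since $z$ decreases only when $xy>0$, the product $xy$ is eventually bounded below by a positive constant. Hence $1/f_0\to\infty$ while $M$ stays bounded, which proves the claim.

Write $K_0=-\rho Z$ with $Z$ standard Gaussian, before conditioning. Negating one row reverses the sign of the determinant. Negating $Z$ preserves the determinant and reverses the signs of $z$ and $\operatorname{tr}BZ$. It follows that $\Pr(Z\in\mathcal M_\infty)=1/4$, and that $\Pr(K_0\in\mathcal K)\to1/4$ as $\rho\to\infty$ for every invertible $B$.

Choose a compact set $\mathcal C\subset\mathcal M_\infty\cap\{x+y\ne0\}$ with $\Pr(Z\in\mathcal C)>(1-\varepsilon)/4$. It suffices to show that, for large $\rho$, the methods enter $\mathcal T$ whenever $Z\in\mathcal C$.

The field $F_0=-\nabla f_0/\|\nabla f_0\|$ is smooth on $\mathcal M_\infty$. The claim, Grönwall's inequality and a finite cover of $\mathcal C$ give constants $e,S>0$ and compact sets $\mathcal C'\subset\mathcal M_\infty$ and $\mathcal O'\subset\mathcal O\cap\mathcal C'$ with the following property. Any unit-speed path of length $S$ that starts in $\mathcal C$, and whose velocity is within $e$ of $F_0$ while in $\mathcal C'$, reaches $\mathcal O'$ before leaving $\mathcal C'$.

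None of these objects depends on $b$. Take $b$ so large that:

- $h<0$ and $p+bz>0$ on $\mathcal C'$;
- $-\nabla f/\|\nabla f\|$ is within $e/2$ of $F_0$ on $\mathcal C'$;
- $\|M\|f(M)<c$ on $\mathcal O'$.

Put $\sigma=1/\rho$. Near $\mathcal C'$, Lemma 3.1 applies with $\hat\nu=0$. Hence $G/\sigma\to f$ in $C^1$ there as $(\sigma,\mathcal P)\to(0,\mathcal P_0)$.

Follow a basic method in the coordinates $M=-\sigma K$, joining iterates by segments. In these coordinates, the step lengths and Goldstein radii are $O(D\sigma)$. After shrinking $\mathcal N$, and then taking $\rho$ large, the unit velocity is within $e$ of $F_0$. The path cannot have finite length inside $\mathcal C'$, because the gradient is bounded away from zero there and the total time or stepsize is infinite.

The method thus reaches a point $M$ within $O(D\sigma)$ of $\mathcal O'$. Normalized points of $\mathcal O'$ lie in $\Sigma$. So the gain $K=-\rho M$ has $M_K\in\operatorname{int}\Theta$, and it satisfies $E(K)=\|M\|G/\sigma<c$ and $J(K)-\gamma_\infty=O(\sigma)$. For large $\rho$ it lies in $\mathcal T$. This proves part 3.

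#### Step 6: The optimum and the regularized problems

By the choice of $q$, the plant $\mathcal P_0$ satisfies $J(0)<\varepsilon\gamma_\infty$ and $J(0)^2BR^{-1}B^{\mathsf T}\prec W$. These conditions, and stability of $A$, persist on a neighborhood. Lemma 2.1 then gives part 1.

For part 4, let $\mathcal S=\{K:\|K\|\ge r_0,\ M_K\in\Theta\}$. This is a closed subset of $\mathcal K$ on which $J>\gamma_\infty$. Let $\hat K$ minimize $J$ over $\mathcal S\cap\{\|K\|\le\rho\}$, or $J_\lambda=J+\lambda\|K\|^2$ over $\mathcal S$. Both minima are attained.

Comparison with the gain $-\|\hat K\|M^\circ$ gives $E(\hat K)<c$. Hence $M_{\hat K}\in\operatorname{int}\Theta$ by Lemma 3.3(b). On $\mathcal S\cap\{\|K\|=r_0\}$, the cost is at least $\gamma_\infty+c_0/r_0$, while the minimum value tends to $\gamma_\infty$ as $\rho\to\infty$ or $\lambda\to0$. Thus every such $\hat K$ eventually lies in the interior of $\mathcal S$. It is then a local minimizer of the problem without the restriction to $\mathcal S$.

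Finally, suppose $J_\lambda$ had an ECL. By [1, Definition 3.1], there would be a lifted set whose projection lies between the strict epigraph and the closure of the epigraph. It would be diffeomorphic to the product of a convex set and an auxiliary set, with the level $\gamma$ kept as a coordinate of the convex factor.

For $\zeta>0$, lift $(\hat K,J_\lambda(\hat K)+\zeta)$ and $(0,J_\lambda(0)+\zeta)$. Join their convex components by a segment, keep the auxiliary component of the first point, and map back. The epigraph of $J_\lambda$ is closed by Lemma 2.1. We obtain a path from $\hat K$ on which $J_\lambda\le J_\lambda(\hat K)+\zeta$, ending at cost at most $J(0)+\zeta$.

For small $\zeta$, the endpoint lies outside $\mathcal S$, so the path crosses the boundary of $\mathcal S$. But the minimum of $J_\lambda$ on that boundary is attained and exceeds $J_\lambda(\hat K)$. Taking $\zeta$ smaller gives a contradiction, which completes the proof of Theorem 3.1. ∎

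## 4 What the Lifting Still Guarantees

**Theorem 4.1.** *Let Assumption 1 hold, and fix $\gamma_0>J^\star$.*

1. *There is a constant $C$, depending on the plant and $\gamma_0$, such that every $K\in\mathcal K$ with $J(K)\le\gamma_0$ satisfies*
$$
J(K)-J^\star\le C\,(1+\|K\|^2)\operatorname{dist}(0,\partial J(K)). \tag{12}
$$

2. *If $\operatorname{rank}B=1$, there is $\vartheta>0$, depending on the plant and $\gamma_0$, with the following property. Every maximal subgradient flow with $J(K(0))\le\gamma_0$ exists for all $t\ge0$ and satisfies $J(K(t))-J^\star=O(t^{-\vartheta})$. The infimum need not be attained.*

Example 2.1 shows that the exponent $2$ in (12) cannot be lowered. The reason for part 2 is that, in rank one, the exponent improves to $1$ whenever the flow is moving outward.

*Proof.* Write $\Gamma=J(K)-J^\star$ and $\varrho=(1+\|K\|^2)^{1/2}$. In Steps 1 and 2, all constants depend only on the plant and $\gamma_0$.

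**Step 1: A descent direction.** We follow the segment argument of [1, Lemma 3.1] and [7], keeping track of the growth in $K$. Taking the trace in (3) shows that $\mathcal F\cap\{\gamma\le\gamma_0\}$ is bounded. Its closure therefore contains a point $(J^\star,Y^\star,X^\star)$ with $X^\star\succeq0$.

Let $P$ solve (2) with $\gamma=J(K)$. The segment from $(J(K),KP^{-1},P^{-1})$ to $(J^\star,Y^\star,X^\star)$ lies in $\mathcal F$, except possibly for its last point. The associated gains $K_\theta=Y_\theta X_\theta^{-1}$ satisfy $J(K_\theta)\le J(K)-\theta\Gamma$ for $\theta\in[0,1)$. Differentiating at $\theta=0$ and using regularity,

$$
\langle g,V\rangle\le-\Gamma\quad\text{for all }g\in\partial J(K),\qquad V=(Y^\star-KX^\star)P. \tag{13}
$$

Lemma 2.1 gives $\|P\|=O(\varrho)$. Hence $\|V\|=O(\varrho^2)$, which proves (12).

**Step 2: In rank one, the large part of $V$ points inward.** Let the unit vector $\xi$ span the range of $PB$, and put $\Pi=\xi\xi^{\mathsf T}$. For $v\perp\xi$ we have $v^{\mathsf T}PB=0$, so (2) gives

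$$
\|R^{1/2}Kv\|^2+\|W^{1/2}Pv\|^2\le2\gamma_0\|Pv\|\,\|Av\|.
$$

Thus $K(I-\Pi)$ and $P(I-\Pi)$ are $O(1)$. Since $P$ is symmetric, $P=(\xi^{\mathsf T}P\xi)\Pi+O(1)$. Also $K=K\Pi+O(1)$. Substituting in (13),

$$
V=-aK+O(\varrho),\qquad a=(\xi^{\mathsf T}P\xi)(\xi^{\mathsf T}X^\star\xi)\ge0.
$$

Consequently there is $C_1>0$ such that

$$
g\in\partial J(K),\quad\langle g,K\rangle\le0\quad\Longrightarrow\quad\Gamma\le C_1\varrho\|g\|. \tag{14}
$$

**Step 3: Convergence.** Along a flow, put $g=-\dot K$. At almost every time, $\dot\Gamma=J'(K;\dot K)=-J'(K;-\dot K)$. Regularity then gives $\dot\Gamma=-\|g\|^2$.

In particular, $\dot K$ is square integrable, so $K$ has a limit at the end of any finite time interval. This limit lies in $\mathcal K$ by Lemma 2.1. The map $\partial J$ is upper semicontinuous with nonempty compact convex values, so a local solution exists from every point of $\mathcal K$ [15]. Maximal solutions are therefore global.

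If $\Gamma$ reaches zero, it stays there. While $\Gamma>0$,

$$
\frac{\mathrm d}{\mathrm dt}\log\varrho=-\frac{\langle g,K\rangle}{\varrho^2}\le\frac{C_1\|g\|^2}\Gamma=-C_1\frac{\mathrm d}{\mathrm dt}\log\Gamma.
$$

The inequality is trivial when $\langle g,K\rangle>0$. Otherwise its left side is at most $\|g\|/\varrho$, and (14) applies.

Hence $\varrho\,\Gamma^{C_1}$ is nonincreasing. Together with (12), this gives $\dot\Gamma\le-c_1\Gamma^{2+4C_1}$, where $c_1>0$ may depend on $K(0)$. Integration proves part 2 with $\vartheta=1/(1+4C_1)$. ∎

## 5 Conclusion

Under Assumption 1, the subgradient flow for continuous-time state feedback $\mathcal H_\infty$ control reaches the optimal value whenever the plant has one state or one input. With two of each, it can fail by an arbitrary factor, on an open set of plants and from most large stabilizing initial gains. This happens although the optimum is attained and every stationary point is globally optimal. Restoring compactness through a loose Frobenius bound or a weak quadratic penalty creates spurious local minima.

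A global convergence theory built on ECL therefore needs a further hypothesis at infinity, or methods adapted to the lifted geometry. We leave open whether natural gradient or quasi-Newton methods avoid such traps, and whether Theorem 4.1(2) extends to the discrete methods.
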